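\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{myassm}{Assumption}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\def\Ebb{\mathbb{E}}
\def\KL{\mathrm{KL}}

\title{Quantile Constrained Policy Optimization:\\ A Short Proof of the Policy Improvement Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile constrained reinforcement learning (RL) maximizes return while limiting a quantile of the cumulative cost. Its policy improvement theorem, due to Jung, Cho, Park and Sung, compares the gain in the quantile Lagrangian with the gain in a surrogate objective. This paper derives the theorem from two identities. The first says that the temporal difference of the quantile has mean exactly zero when weighted by a secant slope of the cost distribution function. The second is a Bellman equation for the error of the surrogate. The proof takes about a page and quotes only Pinsker's inequality. It covers stochastic dynamics, gives a two-sided bound, and removes a factor $1/(1-\gamma)$ from the approximation loss. We take the smoothness assumption in the form in which the original proof applies it, which differs from the printed form. We show that a correction is necessary: the printed hypotheses are inconsistent, and relaxing only the offending monotonicity condition leaves a false bound.
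\end{abstract}

\section{Introduction}\label{sec:intro}

In many control problems, the cumulative cost may exceed a threshold $d_{th}$ only with a small probability $\epsilon_0$. Equivalently, its quantile $q^\pi_u(s_0)$ at level $u=1-\epsilon_0$ must be at most $d_{th}$. Jung et al.~\cite{jung} handle this constraint through the Lagrangian
\[
L_{quant}(\pi,\lambda)=V^\pi(s_0)-\lambda\bigl(q^\pi_u(s_0)-d_{th}\bigr).
\]
Their algorithm, Quantile Constrained Policy Optimization (QCPO), maximizes a surrogate $L^{\pi_{old}}(\pi)$ with a KL penalty. Their analysis culminates in the policy improvement condition \cite[Theorem 4]{jung}:
\begin{multline}\label{eq:target}
L_{quant}(\pi_{new},\lambda)-L_{quant}(\pi_{old},\lambda)
\ge L^{\pi_{old}}(\pi_{new})-L^{\pi_{old}}(\pi_{old})\\
-\tilde C_1\sup_s\KL\bigl(\pi_{old}(\cdot|s)\,\Vert\,\pi_{new}(\cdot|s)\bigr)-\tilde C_2\frac{\epsilon}{1-\epsilon},
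\end{multline}
where $\epsilon$ measures the smoothness of the cost distribution. The original proof passes through nine intermediate statements and then invokes the improvement theorem of trust region policy optimization (TRPO)~\cite{trpo}.

We prove \eqref{eq:target} in two steps. We first bound the temporal difference (TD) of the quantile (Section~\ref{sec:QCRL}), and then pass directly to the improvement condition (Section~\ref{sec:QCPO}). The other three theorems of \cite{jung} are obtained along the way. Section~\ref{sec:examples} explains why the smoothness assumption cannot be kept as printed. The whole proof of the improvement condition is in Appendices~\ref{app:td} and~\ref{app:main}.

\section{Background and Related Works}\label{sec:background}

\textbf{Constrained RL}\quad
We consider a constrained Markov decision process (CMDP) with reward $r(s,a)$, cost $c(s,a)\ge0$, transition kernel $M$ and discount factor $\gamma\in(0,1)$. For a stationary policy $\pi$, let $V^\pi$ be the value function. The reward advantage
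\[
A_r^\pi(s,a)=r(s,a)+\gamma\Ebb_{s'}[V^\pi(s')]-V^\pi(s),\qquad s'\sim M(\cdot|s,a),
\]
has mean zero under $a\sim\pi(\cdot|s)$. Let $X^\pi(s)=\sum_{t\ge0}\gamma^tc(s_t,a_t)$ be the cumulative cost from $s$. We write $F^\pi_s$ for its cumulative distribution function (CDF), $p^\pi_s$ for its density, and $q_u^\pi(s)=\inf\{x:F_s^\pi(x)\ge u\}$ for its quantile at level $u\in(0,1)$. Conditioning on the first transition $(a,s')$ and differentiating gives
\begin{equation}\label{eq:bellman}
F^\pi_s(x)=\Ebb_\pi\Bigl[F^\pi_{s'}\Bigl(\frac{x-c(s,a)}{\gamma}\Bigr)\Bigr],\qquad
\gamma\,p^\pi_s(x)=\Ebb_\pi\Bigl[p^\pi_{s'}\Bigl(\frac{x-c(s,a)}{\gamma}\Bigr)\Bigr].
\end{equation}

We keep three regularity conventions that are used, explicitly or implicitly, in \cite{jung}. First, the CDFs are continuously differentiable and $p^\pi_s(q_u^\pi(s))>0$. Second, the differentiation under the expectation in \eqref{eq:bellman} is valid, as it is for uniformly bounded densities. Third, discounted sums converge absolutely in expectation and telescope without a terminal term: $\gamma^n\Ebb_\pi|f(s_n)|\to0$ when $f$ is the value or quantile function of a policy under consideration. The third is automatic for bounded $r$ and $c$.

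\medskip\noindent
\textbf{Policy Improvement Bounds}\quad
Surrogate bounds for expected returns originate with Kakade and Langford~\cite{kl}. Schulman et al.~\cite{trpo} gave a coupling proof, which \cite{jung} adapts to quantiles, and also a perturbation proof. Achiam~\cite{empi} and Achiam et al.~\cite{cpo} allowed an arbitrary function in place of the value function, by centering the surrogate and comparing discounted state distributions. Our second step is related to these perturbation arguments and uses the same centering. Its device of subtracting Bellman equations comes from the usual proof of the simulation lemma \cite{ks}, recounted in \cite[Appendix A]{lobel}. The bound of \cite{cpo} could replace the coupling part of \cite{jung}, but one would still need the TD bound and the conversion of the quantile into an expected sum. We avoid both that conversion and the comparison of state distributions. Table~\ref{tab} compares our proof with the original.

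\begin{table}[ht]
\centering\small
\caption{Comparison of the two proofs of the policy improvement condition}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
 & Jung et al.~\cite{jung} & This paper\\\hline
TD relation & Cauchy--Schwarz, inverse CDFs & One secant identity\\\hline
Change of policy & Distorted policy, telescoping, coupling & One Bellman equation\\\hline
Reward term & Quoted from \cite{trpo} & The same equation\\\hline
Dynamics & Deterministic & Deterministic or stochastic\\\hline
Coefficient of $\epsilon/(1-\epsilon)$ & $\lambda(2-\gamma)R/(1-\gamma)^2$ & $2\lambda\gamma R/(1-\gamma)$\\\hline
\end{tabular}
\end{table}

\noindent
\textbf{Quantile Methods}\quad
Linearizing a CDF at a quantile by a mean-value slope is standard in quantile estimation; see, e.g., \cite{wang} for a use in RL. Our first step applies this idea inside \eqref{eq:bellman}. Work after \cite{jung} has used sampled quantile gradients \cite{tqpo}, Cantelli's inequality \cite{cantelli}, and value functions indexed by the quantile level \cite{luo}. These papers analyze different updates, and we know of no other proof of \eqref{eq:target}.

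\section{TD Relation for the Quantile}\label{sec:QCRL}

\subsection{Motivation: Replacing the Density by a Secant Slope}

Fix $\pi$. For a transition $(s,a,s')$, define the target point and the TD by
\[
y=\frac{q_u^\pi(s)-c(s,a)}{\gamma},\qquad
\Delta=c(s,a)+\gamma q_u^\pi(s')-q_u^\pi(s)=\gamma\bigl(q_u^\pi(s')-y\bigr).
\]
The weight, additional cost and quantile advantage of QCPO are
\begin{align*}
\mu&=\frac{p^\pi_{s'}(y)}{\gamma\,p^\pi_s(q_u^\pi(s))},\\
\tilde c_u^\pi(s,a)&=\Ebb_{s'}\bigl[(\mu-1)\{c(s,a)+\gamma q_u^\pi(s')\}\bigr],\\
A_u^\pi(s,a)&=c(s,a)+\tilde c_u^\pi(s,a)+\gamma\Ebb_{s'}[q_u^\pi(s')]-q_u^\pi(s).
\end{align*}
For deterministic dynamics, $\Ebb_{s'}$ can be dropped and these are the definitions of \cite{jung}.

We need $\mu\Delta$ to have a small mean. Consider the secant slope
\[
m=\frac{F^\pi_{s'}(q_u^\pi(s'))-F^\pi_{s'}(y)}{q_u^\pi(s')-y},
\]
with $m=p_{s'}^\pi(y)$ if the two points coincide. Then $m\Delta=\gamma\bigl(u-F_{s'}^\pi(y)\bigr)$, which has mean zero by \eqref{eq:bellman}. Thus the only error comes from using the density $p_{s'}^\pi(y)$ in place of $m$.

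\subsection{Theoretical Results}

The first two assumptions concern every transition that is possible under $\pi$.

\begin{myassm}[Bounded TD]\label{a1}
$|\Delta|\le\gamma R$.
\end{myassm}

\begin{myassm}[Smoothness]\label{a2}
For a fixed $0<\epsilon<1$,
\[
\frac{p_{s'}^\pi(y)}{1+\epsilon}\le m\le\frac{p_{s'}^\pi(y)}{1-\epsilon}.
\]
\end{myassm}

Assumption~\ref{a1} is the first of the two inequalities in \cite[Assumption 1]{jung}; we do not need the second. Assumption~\ref{a2} gives $|1-p_{s'}^\pi(y)/m|\le\epsilon$, which is how smoothness is applied to the term labeled (b) in the proof of \cite[Theorem 1]{jung}. The printed assumption evaluates the density at the other end of the secant, namely at $q_u^\pi(s')$. We return to this difference in Section~\ref{sec:examples}.

\begin{mythm}\label{thm:td}
If $\pi$ satisfies Assumptions~\ref{a1} and~\ref{a2}, then at every state $s$,
\[
\bigl|\Ebb_{a\sim\pi}[A_u^\pi(s,a)]\bigr|=\bigl|\Ebb_\pi[\mu\Delta]\bigr|\le\eta:=\gamma R\,\frac{\epsilon}{1-\epsilon}.
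\]
\end{mythm}

This improves \cite[Theorem 1]{jung} by a factor $\gamma$. To compare two policies, put
\[
K=\sup_s\KL\bigl(\pi'(\cdot|s)\,\Vert\,\pi(\cdot|s)\bigr).
\]
We need \cite[Assumption 3]{jung} only for the pair being compared.

\begin{myassm}[Continuity of the additional cost]\label{a3}
$|\tilde c_u^\pi(s,a)-\tilde c_u^{\pi'}(s,a)|\le C_uK$ for all $s$ and $a$.
\end{myassm}

The next corollary contains Theorem 3 of \cite{jung} and, for $\pi'=\pi$, their Theorem 2. We do not use it later.

\begin{mycor}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\Bigl|q_u^\pi(s_0)-\Ebb_\pi\Bigl[\sum_{t\ge0}\gamma^t\{c(s_t,a_t)+\tilde c_u^{\pi'}(s_t,a_t)\}\Bigr]\Bigr|\le\frac{\eta+C_uK}{1-\gamma}.
\]
\end{mycor}
\begin{proof}
By Theorem~\ref{thm:td}, $\Ebb_\pi\sum_t\gamma^tA_u^\pi(s_t,a_t)$ has absolute value at most $\eta/(1-\gamma)$. It telescopes to $\Ebb_\pi\sum_t\gamma^t(c+\tilde c_u^\pi)(s_t,a_t)-q_u^\pi(s_0)$. Replacing $\tilde c_u^\pi$ by $\tilde c_u^{\pi'}$ changes this by at most $C_uK/(1-\gamma)$.
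\end{proof}

\section{Policy Improvement Condition}\label{sec:QCPO}

Fix $\lambda\ge0$, and write $W^\pi=V^\pi-\lambda q_u^\pi$ and $A^\pi=A_r^\pi-\lambda A_u^\pi$. The QCPO surrogate at a base policy $\pi'$ is
\[
L^{\pi'}(\pi)=W^{\pi'}(s_0)+\Ebb_{\pi'}\Bigl[\sum_{t\ge0}\gamma^t\,\Ebb_{a\sim\pi(\cdot|s_t)}[A^{\pi'}(s_t,a)]\Bigr].
\]
Let $B=\sup|A_r^{\pi'}|+\lambda\sup|A_u^{\pi'}|$. As in \cite{jung}, $B$ and $K$ are taken to be finite.

\begin{mythm}\label{thm:main}
Let $\pi$ and $\pi'$ each satisfy Assumptions~\ref{a1} and~\ref{a2}, and let the pair satisfy Assumption~\ref{a3}. Then
\[
\Bigl|\bigl\{L_{quant}(\pi,\lambda)-L_{quant}(\pi',\lambda)\bigr\}-\bigl\{L^{\pi'}(\pi)-L^{\pi'}(\pi')\bigr\}\Bigr|
\le C_1K+C_2\frac{\epsilon}{1-\epsilon},
\]
where
\[
C_1=\frac{2\gamma B}{(1-\gamma)^2}+\frac{\lambda C_u}{1-\gamma},\qquad C_2=\frac{2\lambda\gamma R}{1-\gamma}.
\]
\end{mythm}

The constants derived in the appendix of \cite{jung} are
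\begin{equation}\label{eq:old}
\tilde C_1=\frac{4\gamma B+\lambda\gamma R}{(1-\gamma)^2}+\frac{\lambda C_u}{1-\gamma}\ \ge C_1,\qquad
\tilde C_2=\frac{\lambda(2-\gamma)R}{(1-\gamma)^2}\ \ge C_2.
\end{equation}
Hence the choice $\pi'=\pi_{old}$, $\pi=\pi_{new}$ gives \eqref{eq:target}, whether or not $\pi_{new}$ maximizes the penalized surrogate.

Assumptions~\ref{a1} and~\ref{a2} enter the proof only through Theorem~\ref{thm:td}: any bound $\eta$ there gives the approximation loss $2\lambda\eta/(1-\gamma)$. Since $\mu\ge0$ has mean one, Assumption~\ref{a1} alone permits $\eta=\gamma R$. So if the constant $\tilde C_2$ in \eqref{eq:target} is allowed to depend on $\epsilon$, neither form of the smoothness assumption is needed. The role of smoothness is to make the loss vanish as $\epsilon\to0$.

\section{Examples and the Role of the Assumptions}\label{sec:examples}

\subsection{The Printed Assumptions}

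In addition to their numbered assumptions, Jung et al.\ require each $F_s^\pi$ to increase strictly on all of $[0,\infty)$. This contradicts Assumption~\ref{a1}.

\begin{myprop}\label{prop:bounded}
Under Assumption~\ref{a1}, $X^\pi(s)\le q_u^\pi(s)+\gamma R/(1-\gamma)$ almost surely.
\end{myprop}

Read literally, the theorems of \cite{jung} are therefore vacuously true. Our proofs make no use of strict monotonicity. The obvious repair would be to require it only on the support of $X^\pi(s)$, invert the CDF there, and keep the other printed conditions. These are Assumptions~\ref{a1} and~\ref{a3} together with
\begin{gather}
\bigl|q_u^\pi(s)-(F_s^\pi)^{-1}(F_{s'}^\pi(y))\bigr|\le R,\label{eq:printed1}\\
\frac{p_s^\pi(q_u^\pi(s))}{1+\epsilon}\le\frac{u-F_s^\pi(x)}{q_u^\pi(s)-x}\le\frac{p_s^\pi(q_u^\pi(s))}{1-\epsilon}
\quad\text{for }0<|x-q_u^\pi(s)|\le R,\label{eq:printed2}
\end{gather}
where $0<\epsilon<1/2$. The following example shows that this repair is not enough.

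\begin{myprop}\label{prop:counter}
For each $0<\sigma<1/8$, there are a deterministic CMDP with two states and four actions and a policy class $\{\pi_\theta:0\le\theta\le1/8\}$ with the following properties. All CDFs are continuously differentiable and strictly increasing on their supports. Assumptions~\ref{a1} and~\ref{a3}, \eqref{eq:printed1} and \eqref{eq:printed2} hold throughout the class, with $\gamma=u=1/2$, $R=1+\sigma$, $\epsilon=4\sigma$ and $C_u=0$. For $\pi'=\pi_0$ and $\pi=\pi_\theta$, we have $B=2\lambda$, $K\le16\theta^2$ and
\[
L_{quant}(\pi_\theta,\lambda)=L_{quant}(\pi_0,\lambda),\qquad
L^{\pi_0}(\pi_\theta)-L^{\pi_0}(\pi_0)=2\lambda\theta(1-\sigma).
\]
\end{myprop}

Fix $\lambda>0$, take $\pi_{old}=\pi_0$, and let $\pi_{new}$ maximize the penalized surrogate over this class. The left side of \eqref{eq:target} is zero, while the right side is at least
\[
\max_{0\le\theta\le1/8}\bigl(\lambda\theta-16\tilde C_1\theta^2\bigr)-\tilde C_2\frac{4\sigma}{1-4\sigma}.
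\]
This is positive for small $\sigma$ whenever $\tilde C_1$ and $\tilde C_2$ stay bounded, as the constants \eqref{eq:old} do. Hence no argument can derive \eqref{eq:target}, with those constants, from the printed smoothness condition on a policy class.

\subsection{An Example with Small $\epsilon$}

In contrast, Assumptions~\ref{a1} and~\ref{a2} can hold with $R=1$ and arbitrarily small $\epsilon$. Take one state, a uniformly distributed action $a\in[0,1]$, the cost $c=a$, $u=1/2$ and $\gamma\ge1/2$. The density $p$ of the cumulative cost $X$ is bounded, continuous and symmetric about $q=1/(2(1-\gamma))$, so $|\Delta|=|a-1/2|\le\gamma$. It is also log-concave, because log-concave laws are closed under convolution and weak limits \cite{sw}.

Put $\beta=p(q+1)/p(q)$. Log-concavity gives $p(x+1)\le\beta p(x)$ for $x\ge q$, so $\Pr(|X-q|>k)\le\beta^k$ for integers $k\ge0$. As $\gamma\to1$, the variance $1/(12(1-\gamma^2))$ of $X$ diverges, which forces $\beta\to1$. Since $\beta p(q)\le p(y)\le m\le p(q)$, Assumption~\ref{a2} holds whenever $\epsilon\ge1-\beta$.

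\section{Conclusion}

The improvement condition of QCPO follows from a secant identity and one Bellman equation. With smoothness imposed at the point where the original proof uses it, this argument gives smaller constants and applies to stochastic dynamics. The counterexample shows that the choice of that point matters.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:td}}\label{app:td}

\begin{proof}
Fix $s$ and abbreviate $p=p^\pi_{s'}(y)$. A continuous CDF equals $u$ at its $u$-quantile. Hence \eqref{eq:bellman} at $x=q_u^\pi(s)$ gives
\[
\Ebb_\pi[m\Delta]=\gamma\,\Ebb_\pi\bigl[u-F^\pi_{s'}(y)\bigr]=0,\qquad \mu=\frac{p}{\Ebb_\pi[p]}.
\]
Assumption~\ref{a2} implies $|p-m|\le\frac{\epsilon}{1-\epsilon}\,p$. Together with Assumption~\ref{a1}, this yields
\[
\bigl|\Ebb_\pi[p\Delta]\bigr|=\bigl|\Ebb_\pi[(p-m)\Delta]\bigr|\le\eta\,\Ebb_\pi[p].
\]
Dividing by $\Ebb_\pi[p]$ gives $|\Ebb_\pi[\mu\Delta]|\le\eta$. Finally, since $\Ebb_\pi[\mu]=1$,
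\[
\Ebb_{a\sim\pi}[A_u^\pi(s,a)]=\Ebb_\pi\bigl[\mu\{c(s,a)+\gamma q_u^\pi(s')\}\bigr]-q_u^\pi(s)=\Ebb_\pi[\mu\Delta].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $(\pi\varphi)(s)=\Ebb_{a\sim\pi(\cdot|s)}[\varphi(s,a)]$ and $(P_\pi f)(s)=\Ebb_\pi[f(s')\mid s]$, and let $\|\cdot\|$ be the supremum norm. Pinsker's inequality \cite[Lemma 2.5]{tsybakov} states that $\int|d\nu-d\nu'|\le\sqrt{2\KL(\nu'\Vert\nu)}$ for probability measures $\nu,\nu'$. Thus
\begin{equation}\label{eq:pinsker}
\|\pi\varphi-\pi'\varphi\|\le\sqrt{2K}\,\|\varphi\|.
\end{equation}

\begin{proof}
Regard the true gain and the surrogate gain as functions of the initial state:
\[
D=W^\pi-W^{\pi'},\qquad G=\sum_{t\ge0}\gamma^tP_{\pi'}^t\bigl(\pi A^{\pi'}-\pi'A^{\pi'}\bigr).
\]
We must bound $|D(s_0)-G(s_0)|$. By definition,
\[
A^\pi(s,a)=r(s,a)-\lambda\{c(s,a)+\tilde c_u^\pi(s,a)\}+\gamma\Ebb_{s'}[W^\pi(s')]-W^\pi(s).
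\]
Subtracting this from the same formula for $\pi'$ and averaging over $a\sim\pi$ gives the first line below. The second follows from the series for $G$.
\begin{align*}
(I-\gamma P_\pi)D&=\pi A^{\pi'}-\pi A^\pi-\lambda\,\pi(\tilde c_u^\pi-\tilde c_u^{\pi'}),\\
(I-\gamma P_\pi)G&=\pi A^{\pi'}-\pi'A^{\pi'}-\gamma(P_\pi-P_{\pi'})G.
\end{align*}
Hence the error satisfies the Bellman equation $D-G=h+\gamma P_\pi(D-G)$, where
\[
h=\underbrace{\pi'A^{\pi'}-\pi A^\pi}_{(a)}
-\underbrace{\lambda\,\pi(\tilde c_u^\pi-\tilde c_u^{\pi'})}_{(b)}
+\underbrace{\gamma(P_\pi-P_{\pi'})G}_{(c)}.
\]
Each reward advantage has mean zero under its own policy, so Theorem~\ref{thm:td} gives $\|(a)\|\le2\lambda\eta$. Assumption~\ref{a3} gives $\|(b)\|\le\lambda C_uK$. Applying \eqref{eq:pinsker} to $A^{\pi'}$ gives $\|G\|\le\sqrt{2K}B/(1-\gamma)$. Applying it again to $\varphi(s,a)=\Ebb_{s'}[G(s')]$ gives $\|(c)\|\le2\gamma BK/(1-\gamma)$.

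Now iterate the Bellman equation. The terminal term $\gamma^nP_\pi^n(D-G)$ tends to zero, by the boundedness of $G$ and the third convention of Section~\ref{sec:background}. Therefore
\[
|D(s_0)-G(s_0)|\le\frac{\|h\|}{1-\gamma}
\le\frac{2\gamma BK}{(1-\gamma)^2}+\frac{\lambda C_uK}{1-\gamma}+\frac{2\lambda\eta}{1-\gamma}
=C_1K+C_2\frac{\epsilon}{1-\epsilon}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

\begin{proof}
Let $\Delta_t$ be the TD at time $t$ on a trajectory from $s$. Costs are nonnegative, so $q_u^\pi\ge0$. Almost surely, for every $n$,
\[
\sum_{t<n}\gamma^tc(s_t,a_t)=q_u^\pi(s)-\gamma^nq_u^\pi(s_n)+\sum_{t<n}\gamma^t\Delta_t\le q_u^\pi(s)+\frac{\gamma R}{1-\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
The states are $s_0$ and $s_1$, every action leads to $s_1$, and $r=0$. The four actions have costs $0,\sigma,1,1+\sigma$. The policy $\pi_\theta$ is uniform at $s_1$, and at $s_0$ it has the probabilities $w_1,\dots,w_4$ listed below. The calculations at $s_1$ are thus the case $\theta=0$ of those at $s_0$.

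At $s_1$ the cost is $i+\sigma j$ for independent fair bits $i,j$. By binary expansion, $X^{\pi_\theta}(s_1)=U+\sigma U'$ with $U,U'$ independent and uniform on $[0,2]$. Its density is a trapezoid of height $1/2$ with corners at $0,2\sigma,2,2+2\sigma$, and its median is $q=1+\sigma$. With $y=2(q-c)$, we have
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc}
c&0&\sigma&1&1+\sigma\\\hline
w_k&\frac14-\theta(1-\sigma)&\frac14+\theta&\frac14-\theta&\frac14+\theta(1-\sigma)\\
y&2+2\sigma&2&2\sigma&0\\
F_{s_1}(y)&1&1-\frac\sigma2&\frac\sigma2&0\\
p_{s_1}(y)&0&\frac12&\frac12&0
\end{array}
\]
By \eqref{eq:bellman}, $F_{s_0}(q)=p_{s_0}(q)=1/2$ for every $\theta$. So the median is always $q$, and $L_{quant}$ does not depend on $\theta$. At both states and for every $\theta$, the four actions have
\[
\mu=(0,2,2,0),\qquad A_u=\mu\,(c+q/2)-q=(-q,\,2\sigma,\,2,\,-q).
\]
In particular, $\tilde c_u$ does not depend on $\theta$, so $C_u=0$. Also $B=2\lambda$, and the surrogate gain is $-\lambda\sum_k(w_k-\frac14)A_{u,k}=2\lambda\theta(1-\sigma)$. For the divergence,
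\[
K=-\tfrac14\log(1-16\theta^2)-\tfrac14\log\bigl(1-16\theta^2(1-\sigma)^2\bigr)\le16\theta^2,
\]
because $-\log(1-x)\le2x$ on $[0,1/4]$.

It remains to check the conditions involving $R=1+\sigma$. Assumption~\ref{a1} holds since $|\Delta|=|c-q/2|\le R/2$. By \eqref{eq:bellman}, $p_{s_0}$ is the piecewise linear function with the following nodes and values:
\[
\begin{array}{c|ccccccccc}
x&0&\sigma&2\sigma&1&1+\sigma&1+2\sigma&2&2+\sigma&2+2\sigma\\\hline
p_{s_0}(x)&0&w_1&\frac12+\theta\sigma&\frac12+\theta\sigma&\frac12&\frac12-\theta\sigma&\frac12-\theta\sigma&w_4&0
\end{array}
\]
It is positive exactly on $(q-R,q+R)$, which gives strict monotonicity on the support and \eqref{eq:printed1}. It is at most $(1+\sigma)/2$ everywhere, and at least $(1-\sigma)/2$ within distance $1-\sigma$ of $q$. Hence each secant slope in \eqref{eq:printed2}, divided by $p_{s_0}(q)=1/2$, lies between $(1-\sigma)^2/(1+\sigma)$ and $1+\sigma$. For $0<\sigma<1/8$,
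\[
\frac1{1+4\sigma}\le\frac{(1-\sigma)^2}{1+\sigma}\qquad\text{and}\qquad1+\sigma\le\frac1{1-4\sigma},
\]
so \eqref{eq:printed2} holds with $\epsilon=4\sigma$.
\end{proof}

\end{document}
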